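# On the Average-Case Complexity of Decoding Random Binary Linear Codes over Very Noisy Channels: A Reduction from Worst-Case Lattice Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—Maximum-likelihood (ML) decoding of binary linear codes is NP-hard, but this says nothing about a typical code or typical channel noise. We reduce worst-case lattice problems to the decoding of uniformly random binary linear codes, also known as learning parity with noise, over a binary symmetric channel (BSC) whose flipping probability $(1-\gamma)/2$ tends to $1/2$. Suppose that approximating the length of a shortest vector of a $d$-dimensional lattice within a factor $d^6$ requires quantum circuits of size $2^{d^{1/2+\epsilon}}$. Then there are a rate and a bias $\gamma$, both $n^{-o(1)}$, at which ML decoding of a random code of length $n$ is reliable but every polynomial-time decoder almost always fails. If the lattice problem requires size $2^{\Omega(d)}$, the same holds with rate and bias $(\log n)^{-g(n)}$, where $g$ may grow arbitrarily slowly. We do not reach constant bias for random codes. For every fixed BSC and every rate below capacity, however, the weaker assumption yields an ensemble of asymptotically good codes that are decodable in polynomial time with exponentially small error probability, yet admit no exact ML decoder of expected polynomial complexity. In all these results the code is part of the decoder's input and is not preprocessed.

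## I. Introduction

Over a BSC, ML decoding is the following problem: given $\mathbf G\in F_2^{n\times k}$ and $\mathbf y\in F_2^n$, find a codeword $\mathbf{Gx}$ nearest to $\mathbf y$. Berlekamp, McEliece and van Tilborg [1] proved it NP-hard. Hardness persists when the code may be preprocessed [2] and, over large fields, for Reed-Solomon codes [3].

These theorems concern carefully chosen received words. Xu and Hassibi [4] showed that averaging over the channel can change the picture. They combined exhaustive search with an *ML certificate decoder*, which either returns a nearest codeword or declares failure, and obtained exact ML decoding of expander codes in expected polynomial time at low noise. Expected linear time is now known for all bounded-degree low density parity check (LDPC) codes at sufficiently low noise [5]. The opposite problem, to prove that ML decoding is hard on average, is recalled in [4] and is our subject.

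Its most natural form takes $\mathbf G$ uniformly at random. This is learning parity with noise (LPN). Regev [6] proved that its large-modulus analogue, learning with errors (LWE), is as hard as worst-case lattice problems, but his theorem does not apply to the modulus two.

The existing worst-case reductions to LPN start from special decoding problems instead. Brakerski, Lyubashevsky, Vaikuntanathan and Wichs [7] obtain bias $\gamma=1/\mathrm{poly}(k)$ from the decoding of balanced codes with a fraction $\log^2k/k$ of errors. Yu and Zhang [8] reach constant bias under strong subexponential assumptions on related promise problems, and limits of this approach are given in [9]. Recent reductions [10], [11] reach low noise by assuming that a code and its dual are hard simultaneously. An efficient LPN algorithm for inverse polynomial bias would also learn DNF formulas under the uniform distribution [12]. We know of no earlier reduction that derives superpolynomial hardness of LPN, at inverse polynomial or larger bias, from lattice problems or from LWE. We give one here. It needs more noise than [8], [10], [11], but starts from a standard lattice problem.

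Let $L(d)$ be the least size of a quantum circuit that solves GapSVP, the decision version of the shortest vector problem, with approximation factor $d^6$ on every $d$-dimensional lattice. Bases have bit length bounded by a fixed polynomial in $d$. The standard algorithms take time $2^{\Theta(d)}$. Our main result, Theorem 2, is unconditional: a decoder for random codes with running time $T$ and success probability $1/T$ gives

$$L(d)\le T^{O(1)}\qquad\text{whenever}\qquad d\log d\le \tfrac1{200}\,\log k\cdot\log(1/\gamma), \tag{1}$$

provided $nk\le T\le 2^d$ and $2^{-\sqrt k}\le\gamma\le1/2$. In particular, an LPN algorithm running in time polynomial in $k$ and $1/\gamma$ would give $L(d)\le 2^{O(\sqrt{d\log d})}$. To draw hardness conclusions we assume one of the following for all large $d$.

- **(A)** $L(d)\ge 2^{d^{1/2+\epsilon}}$ for some fixed $0<\epsilon<1/2$.
- **(B)** $L(d)\ge 2^{\Omega(d)}$.

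The reduction passes through noisy sums of $w$ hidden angles chosen among $k$ random ones. Gupte, Vafa and Vaikuntanathan [13], building on Micciancio [14], showed that such sparse problems are as hard as LWE in dimension $d$, where $d\log d$ is of order $w\log k$. A similar trade-off underlies the lattice-based hardness of average-case $k$-SUM [15]. We then round each angle to one bit. This is modulus switching [16] carried down to the modulus two, where the rounding errors wrap around the circle many times. A bias of about $(2/\pi)^w$ nevertheless survives, and the resulting channel is exactly a BSC. The loss depends only on $w$, whereas the lattice dimension grows with $w\log k$, and this gives (1).

Our second result shows that the certificates used in [4] need not be efficiently obtainable even when decoding is easy. Under (A), it separates reliable decoding from exact ML decoding on every fixed BSC and at every rate below capacity.

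Section II relates lattice problems to noisy sparse sums. Section III proves the hardness of decoding random codes and extends it to Gaussian channels. Section IV gives the separation.

## II. From Worst-Case Lattice Problems to Noisy Sparse Sums

The ideas of this section are known. We give proofs because we need superpolynomially many samples and exact noise distributions.

Logarithms are to base 2. Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|t\|$ be the distance from $t$ to $\mathbb Z$, and let $\mathcal N(v)$ be the centered Gaussian of variance $v$. Distances between distributions are in total variation. The running time of a decoder or test is the size of a randomized circuit, and the *advantage* of a test is the absolute difference between its acceptance probabilities on two distributions. *Negligible* means $n^{-\omega(1)}$. Real numbers are kept to $\mathrm{poly}(d)$ bits, and we ignore the resulting errors of order $2^{-d^2}$.

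Throughout, $d$ is sufficiently large, $q$ is a prime in $[d^5,2d^5]$, and $\sigma=1/d$. An *LWE sample* with secret $\mathbf u\in\mathbb Z_q^d$ and variance $v$ is

$$\big(\mathbf a,\ \langle\mathbf a,\mathbf u\rangle/q+e\big)\in\mathbb Z_q^d\times\mathbb T,$$

where $\mathbf a$ is uniform and $e\sim\mathcal N(v)$ is independent of it.

*Theorem 1:* [6] Let $0<\alpha<1$ and $\alpha q>2\sqrt d$. Suppose an oracle recovers any secret, with probability exponentially close to 1, from polynomially many LWE samples of variance $\alpha^2/2\pi$. Then a polynomial-time quantum algorithm using the oracle solves GapSVP with factor $\tilde O(d/\alpha)$ on every $d$-dimensional lattice.

We use $d^2$ samples of variance $d^{-8}$, so the factor is below $d^6$. Write them as $(\mathbf A,\ \mathbf b=\mathbf{Au}/q+\mathbf e)$. Call $(\mathbf A,\mathbf e)$ *good* if the Euclidean norm satisfies $|\mathbf e|\le2d^{-3}$ and, for every nonzero $\mathbf x\in\mathbb Z_q^d$, some entry $t$ of $\mathbf{Ax}/q$ has $\|t\|\ge1/4$. The first condition fails with probability $e^{-\Omega(d^2)}$ by the chi-square tail bound. The second fails with probability at most $q^d(2/3)^{d^2}$.

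A good pair supplies many further samples, by the method of [17].

*Lemma 1:* Let $(\mathbf A,\mathbf e)$ be good and $\tau^2\ge\sigma^2/2$. Let $\mathbf r\in\mathbb Z^{d^2}$ have independent entries with $\Pr[r_i=t]\propto e^{-t^2/2d^2}$, and let $f\sim\mathcal N(\tau^2)$ be independent of $\mathbf r$. Then $(\mathbf A^t\mathbf r,\ \langle\mathbf r,\mathbf b\rangle+f)$ is within $e^{-\Omega(d^2)}$ of an LWE sample with secret $\mathbf u$ and variance $\tau^2+d^2|\mathbf e|^2$.

*Proof:* It suffices to compare $(\mathbf A^t\mathbf r,\langle\mathbf r,\mathbf e\rangle+f)$ with a uniform vector paired with an independent Gaussian of the stated variance, reduced modulo 1. By Poisson summation,

$$\chi(t):=E\,e^{2\pi i r_1t}=\frac{\sum_{z\in\mathbb Z}e^{-2\pi^2d^2(t-z)^2}}{\sum_{z\in\mathbb Z}e^{-2\pi^2d^2z^2}}=e^{-2\pi^2d^2\|t\|^2}\pm e^{-\Omega(d^2)}.$$

The Fourier coefficient of our pair at $(\mathbf x,j)\in\mathbb Z_q^d\times\mathbb Z$ is

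$$e^{-2\pi^2\tau^2j^2}\prod_i\chi\big((\mathbf{Ax})_i/q+je_i\big).$$

The target coefficient is $e^{-2\pi^2j^2(\tau^2+d^2|\mathbf e|^2)}$ if $\mathbf x=0$, and zero otherwise.

Suppose $|j|\le d^2$, so that $|je_i|\le1/8$ for all $i$. If $\mathbf x=0$, the two coefficients agree within $e^{-\Omega(d^2)}$. If $\mathbf x\ne0$, some argument of $\chi$ is at distance at least $1/8$ from $\mathbb Z$, so they again agree within $e^{-\Omega(d^2)}$. For $|j|>d^2$, both are at most $e^{-\pi^2j^2/d^2}$ in absolute value. Since $q^d=e^{O(d\log d)}$, the absolute differences sum to $e^{-\Omega(d^2)}$. This sum bounds the difference of the two densities with respect to the uniform measure. ∎

An *LWE test* tries to distinguish samples of variance $\sigma^2$ with a common uniform secret from uniform elements of $\mathbb Z_q^d\times\mathbb T$.

*Lemma 2:* Let $d\le T\le2^{O(d)}$. If an LWE test has running time $T$ and advantage at least $1/T$, then $L(d)\le T^{O(1)}$.

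*Proof:* We first recover $\mathbf u$ from many samples of variance $\sigma^2$, as in [6]. To check a guess $h$ for $u_i$, take a fresh uniform $\rho\in\mathbb Z_q$ for each sample, add $\rho$ to $a_i$, and add $\rho h/q$ to the second component. A correct guess preserves the distribution. A wrong guess makes the second component an independent uniform multiple of $1/q$ plus $\mathcal N(\sigma^2)$. This is within $e^{-\Omega(q^2\sigma^2)}$ of uniform, because its only nonzero Fourier coefficients are at multiples of $q$.

For each run of the test, make the secret uniform by adding $\langle\mathbf a,\mathbf u'\rangle/q$ to the second components, with a fresh uniform $\mathbf u'$. Then $O(dT^2)$ runs, compared with as many runs on uniform data, decide whether the guess is correct, with error probability $2^{-\Omega(d)}$. Trying all $i$ and $h$ recovers $\mathbf u$ with probability at least $0.9$, using $M=T^{O(1)}$ samples and time $T^{O(1)}$.

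Now suppose we are given only $(\mathbf A,\mathbf b)$, with $(\mathbf A,\mathbf e)$ good. The unknown number $d^2|\mathbf e|^2$ lies in $[0,\sigma^2/2]$. For each multiple $v$ of $\sigma^2/(100M)$ in this interval, generate $M$ samples by Lemma 1 with $\tau^2=\sigma^2-v$, and run the procedure above.

For the nearest $v$, the variance is within a factor $1\pm1/(100M)$ of $\sigma^2$. By Pinsker's inequality, each sample is then within $1/(100M)+e^{-\Omega(d^2)}$ of the required distribution. Hence this run finds $\mathbf u$ with probability at least $0.8$. Repeat everything $d$ times. By goodness, $\mathbf u$ is the only candidate $\mathbf u''$ for which all entries of $\mathbf b-\mathbf{Au}''/q$ are within $1/8$ of $\mathbb Z$, so it can be recognized. We have built the oracle of Theorem 1. ∎

Next we define the sparse problem. Divide $wB$ indices into $w$ blocks of size $B$, and form $S$ by choosing one uniform index from each block. A *sparse sum sample* is

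$$\Big(\boldsymbol\theta,\ b=\sum_{j\in S}\theta_j+\zeta\Big)\in\mathbb T^{wB}\times\mathbb T, \tag{2}$$

where $\boldsymbol\theta$ is uniform and $\zeta\sim\mathcal N(4w\sigma^2)$ is independent of it. All samples share the hidden set $S$ and are otherwise independent. The following is a version on the circle of the sparse-secret theorem of [13].

*Lemma 3:* Let $B^w\ge q^{3d}$. Suppose a test distinguishes $\nu$ sparse sum samples from uniform ones with advantage $\delta$. Then there is an LWE test with advantage at least $(\delta-q^{-d})/(2\nu)$ and additional running time $\mathrm{poly}(\nu,w,B,d)$.

*Proof:* An *LWE table* has $\nu$ rows and entries $\langle\mathbf a_j,\mathbf u_t\rangle/q+e_{tj}$. Here the $\mathbf a_j$ and $\mathbf u_t$ are uniform, $e_{tj}\sim\mathcal N(\sigma^2)$, and all are independent. Advantage $\delta'$ in distinguishing such a table from a uniform one gives an LWE test with advantage $\delta'/\nu$. Indeed, put the given samples in a random row, generate the earlier rows with fresh secrets, and make the later rows uniform.

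Given any table $(\omega_{tj})$ with $wB$ columns, choose $S$ and independent $f_{tj}\sim\mathcal N(\sigma^2)$, and set

$$\theta_{tj}=\omega_{tj}+f_{tj},\qquad b_t=\sum_{j\in S}(\omega_{tj}-f_{tj}). \tag{3}$$

We compare four distributions.

1) Apply (3) to a uniform table. Then the $\theta_{tj}$ are uniform and independent of the $f_{tj}$, and $b_t=\sum_{j\in S}\theta_{tj}-2\sum_{j\in S}f_{tj}$. This is exactly (2).

2) Apply (3) to an LWE table, and put $\mathbf a_0=\sum_{j\in S}\mathbf a_j$. The Gaussians $e_{tj}+f_{tj}$ and $e_{tj}-f_{tj}$ are independent. Hence
$$\theta_{tj}=\langle\mathbf a_j,\mathbf u_t\rangle/q+\mathcal N(2\sigma^2),\qquad b_t=\langle\mathbf a_0,\mathbf u_t\rangle/q+\mathcal N(2w\sigma^2),$$
with independent noise terms whose joint distribution does not depend on $S$.

3) In the last description, replace $\mathbf a_0$ by an independent uniform vector. Two different sets $S$ give the same sum with probability $q^{-d}$ over the $\mathbf a_j$. By the leftover hash lemma, the replacement changes the distribution by at most $\frac12\sqrt{q^d/B^w}\le q^{-d}$. We now have an LWE table with $wB+1$ columns, plus independent Gaussian noise.

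4) Replace that table by a uniform one. The result is uniform.

The given test therefore has advantage at least $(\delta-q^{-d})/2$ between 1) and 2), or between 3) and 4). Either case distinguishes an LWE table from a uniform one. ∎

## III. Average-Case Hardness of Decoding Random Linear Codes

A BSC has *bias* $\gamma$ if its flipping probability is $(1-\gamma)/2$. A *decoder for random $(n,k)$ codes* receives a uniform $\mathbf G\in F_2^{n\times k}$ and the channel output for $\mathbf{Gx}$, where $\mathbf x$ is a uniform message. It succeeds if it returns $\mathbf x$. It need not be an ML decoder.

Put

$$\gamma_w=\Big(\frac2\pi\,e^{-8\pi^2\sigma^2}\Big)^w,$$

which is at least $2^{-w}$ when $d\ge20$. Let $\gamma\le\gamma_w$ and $k\ge wB$. The following algorithm converts $n$ pairs $(\boldsymbol\theta_t,b_t)$ into a decoding problem.

**Rounding Algorithm**

1) Write $\theta_{tj}=G_{tj}/2+\xi_{tj}$ in $\mathbb T$, with $G_{tj}\in\{0,1\}$ and $\xi_{tj}\in[-\frac14,\frac14)$. Append $k-wB$ uniform columns to obtain $\mathbf G$.
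2) Independently for each $t$, set $y_t=0$ with probability $\frac12\big(1+\frac\gamma{\gamma_w}\cos2\pi b_t\big)$, and set $y_t=1$ otherwise.
3) Output $(\mathbf G,\mathbf y)$.

*Lemma 4:* On uniform input, $(\mathbf G,\mathbf y)$ is uniform. On sparse sum samples, $\mathbf G$ is uniform and independent of $S$, and $\mathbf y=\mathbf G\mathbf 1_S+\mathbf z$. Here $\mathbf 1_S$ is the indicator vector of $S$, and $\mathbf z$ is BSC noise of bias exactly $\gamma$, independent of $(\mathbf G,S)$.

*Proof:* In both cases the $G_{tj}$ and $\xi_{tj}$ are uniform and mutually independent. On uniform input, $b_t$ is independent of them and $E\cos2\pi b_t=0$. This proves the first statement.

For the second, condition on $(\mathbf G,S)$ and let $c_t=(\mathbf G\mathbf 1_S)_t$. Modulo 1,

$$b_t=\frac{c_t}2+\sum_{j\in S}\xi_{tj}+\zeta_t.$$

We have $E\,e^{2\pi i\xi_{tj}}=2/\pi$ and $E\,e^{2\pi i\zeta_t}=e^{-8\pi^2w\sigma^2}$. By independence, $E\cos2\pi b_t=(-1)^{c_t}\gamma_w$, and so $E(-1)^{y_t+c_t}=\gamma$. The rows are independent under the conditioning, and this value does not depend on $(\mathbf G,S)$. ∎

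The main theorem follows by combining the lemmas.

*Theorem 2:* Let $d$ be sufficiently large, let $2^{-\sqrt k}\le\gamma\le\frac12$, and suppose

$$d\log d\le\tfrac1{200}\,\log k\cdot\log(1/\gamma).$$

Suppose a decoder for random $(n,k)$ codes over the BSC of bias $\gamma$ runs in time $T$ and succeeds with probability at least $1/T$, where $nk\le T\le2^d$. Then $L(d)\le T^{O(1)}$, with an absolute constant in the exponent.

*Proof:* The hypotheses imply $d\le k/4$. Take $w=\lfloor\log(1/\gamma)\rfloor$ and $B=\lfloor\sqrt k\rfloor$. Then $B\ge4$, $wB\le k$ and $\gamma\le2^{-w}\le\gamma_w$. Also

$$w\log B\ge\tfrac16\log k\cdot\log(1/\gamma)\ge33\,d\log d\ge3d\log q,$$

so Lemma 3 applies.

Given $n$ pairs $(\boldsymbol\theta_t,b_t)$, run the Rounding Algorithm, choose a uniform $\mathbf x'\in F_2^k$, and give $(\mathbf G,\mathbf y+\mathbf{Gx}')$ to the decoder. Accept if its answer plus $\mathbf x'$ is one of the $B^w$ possible vectors $\mathbf 1_S$.

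On sparse sum samples, Lemma 4 shows that the decoder sees its usual input distribution, with the uniform message $\mathbf 1_S+\mathbf x'$. We accept with probability at least $1/T$. On uniform samples, the decoder's input is independent of $\mathbf x'$. We then accept with probability at most $B^w2^{-k}\le2^{-k/2}\le2^{-2d}$, using $B\le2^{B/2}$.

Lemma 3 now gives an LWE test with running time $T^{O(1)}$ and advantage at least

$$\frac{1/T-2^{-2d}-q^{-d}}{2n}\ge\frac1{4T^2}.$$

Lemma 2 completes the proof. ∎

**Note**: Only Theorem 1 is quantum; the reduction from LWE to decoding is classical. The same proof applies to any test that distinguishes a noisy codeword of a random code from a uniform word.

*Theorem 3:* Fix $a>0$ and let $n^a\le k\le n$. Suppose that either

1) (A) holds and $\gamma\le2^{-(\log n)^{1-\epsilon}}$, or
2) (B) holds and $\gamma\le(\log n)^{-g(n)}$ for some $g(n)\to\infty$.

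Then every polynomial-time decoder for random $(n,k)$ codes over the BSC of bias $\gamma$ has negligible success probability. If also $k\le\gamma^2n/4$, then ML decoding errs with probability at most $(2/e)^k$. In that case every exact ML decoder exceeds any given polynomial running time, except with negligible probability.

*Proof:* A decoder for a smaller bias can be used at a larger bias by adding noise. We may therefore assume equality in the bounds on $\gamma$, and $g(n)\le\log n$. In the two cases take, respectively,

$$d=\Big\lfloor\frac{(\log n)^{2-\epsilon}}{(\log\log n)^2}\Big\rfloor,\qquad d=\big\lfloor\sqrt{g(n)}\,\log n\big\rfloor.$$

For large $n$, the conditions of Theorem 2 on $d$ and $\gamma$ hold, and $2^d=n^{\omega(1)}$. Moreover $L(d)=n^{\omega(1)}$, where in the first case we use $(2-\epsilon)(\frac12+\epsilon)>1$. A polynomial-time decoder with inverse polynomial success probability for infinitely many $n$ would contradict Theorem 2.

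By the union and Bhattacharyya bounds, the ML error probability averaged over $\mathbf G$ is at most

$$2^k\Big(\frac{1+\sqrt{1-\gamma^2}}2\Big)^n\le2^ke^{-\gamma^2n/4}\le(2/e)^k.$$

An exact ML decoder stopped after polynomially many steps is a polynomial-time decoder. Its probability of finishing is at most its success probability plus $(2/e)^k$, which is negligible. ∎

Taking $k=\lfloor\gamma^2n/4\rfloor$ gives the rates stated in the abstract. They are a constant fraction of the capacity, which is $\Theta(\gamma^2)$.

The failure of polynomial-time decoders carries over to the binary input Gaussian channel $Y=\mu X+\mathcal N(1)$, with $X=\pm1$ and $\mu\le\gamma/\log n$. The distribution of $|Y|$ does not depend on $X$. Given $|Y|$, the sign of $Y$ is the output of a BSC of bias $\tanh(\mu|Y|)$. This bias is at most $\gamma$ unless $|Y|>\log n$, an event of negligible probability. We can thus simulate the Gaussian channel from the BSC by drawing $|Y|$ and adding noise. In particular, under (B), random codes of rate $(\log n)^{-\omega(1)}$ and dimension at least $n^a$ cannot be decoded in polynomial time at any fixed $E_b/N_0$, however large.

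The reduction does not give superpolynomial hardness at constant bias, because $w$ is then constant and all $B^w$ sets $S$ can be tried in polynomial time. We leave that case open.

## IV. Reliable Decoding versus Exact ML Decoding: A Contrast

We now fix a flipping probability $0<p<1/2$ and rates $0<R<R'<1-H(p)$. Concatenation [18], [19] gives, at every large length $N$, an efficiently constructible linear code $C_N$ of rate at least $R'$ and minimum distance $\Omega(N)$, with a polynomial-time decoder whose error probability on this BSC is $2^{-\Omega(N)}$.

We append coded bits that a reliable decoder can ignore but an exact ML decoder cannot. They linearize a modular sum, in the spirit of Arora and Ge [20]. Polynomial features are used for a related purpose in Daniely's reduction from refuting random formulas to learning halfspaces [21].

Fix an integer $J$ with $2^{-J}\le p$, and put $\eta=2^{-J-2}/J$. With $\epsilon$ as in (A), take

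$$d=\lfloor(\log n)^{2-\epsilon}\rfloor,\qquad B=2,\qquad w=\lceil3d\log q\rceil,$$

and let $Q$ be the least power of two with $Q\ge2\sqrt w/\eta$. For $\mathbf v\in\{0,\dots,Q-1\}^{2w}$, define a binary vector $\phi(\mathbf v)$ by

$$\phi_I(\mathbf v)=\prod_{j=1}^{2w}\binom{v_j}{I_j}\bmod2,$$

where $I$ ranges over the nonnegative integer vectors with sum $Q/2$. There are at most $(2w)^{Q/2}=n^{o(1)}$ such $I$, since $\sqrt w\log w=o(\log n)$. Let $\psi_S$ be the indicator vector of those $I$ supported on $S$.

*Lemma 5:* Let $(\boldsymbol\theta,b)$ be a sparse sum sample. Obtain $\mathbf v$ by rounding $Q\boldsymbol\theta$ to the nearest integers modulo $Q$, and let $y$ be the indicator of $b\in[\frac12,1)$. For large $n$ and every $S$, the vector $\mathbf v$ is uniform, the bit $x=\langle\phi(\mathbf v),\psi_S\rangle$ is uniform, and $\Pr[x\ne y]\le\eta$.

*Proof:* The vector $\mathbf v$ is uniform and independent of the rounding errors. Let $V=\sum_{j\in S}v_j$. Vandermonde's identity gives $x=\binom V{Q/2}\bmod2$. By Lucas' theorem, this is the indicator of $V/Q\bmod1\in[\frac12,1)$, so it is uniform.

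We have $b=V/Q+\Delta$, where $\Delta$ is independent of $\mathbf v$, has mean zero, and has variance $w/(12Q^2)+4w/d^2$. A shift by $\Delta$ moves at most $2(Q|\Delta|+1)$ of the $Q$ grid points from one half of the circle to the other. Hence

$$\Pr[x\ne y]\le2E|\Delta|+2/Q\le\eta/\sqrt{12}+o(1)\le\eta.\qquad∎$$

**Code Construction**

1) Let $m=\lfloor(1-R/R')n/2\rfloor$ and $m'=\lfloor2^{-J-2}m\rfloor$.
2) Choose independent uniform vectors $\mathbf v_{tl}$ for $t\le m$ and $l\le J$. Let $\mathbf F$ be the matrix whose row $t$ is $\phi(\mathbf v_{t1})\otimes\cdots\otimes\phi(\mathbf v_{tJ})$. It has $K=n^{o(1)}$ columns.
3) Fix an injective linear map $\mathrm{Enc}:F_2^K\to C_{m'}$, and set
$$C=\{(\mathbf c,\ \mathrm{Enc}(\mathbf s),\ \mathbf{Fs}):\ \mathbf c\in C_{n-m-m'},\ \mathbf s\in F_2^K\}.$$

*Theorem 4:* For every $0<p<1/2$ and $0<R<1-H(p)$, this ensemble can be sampled in polynomial time. For large $n$, every code in it has rate at least $R$, minimum distance $\Omega(n)$, and a polynomial-time decoder with error probability $2^{-\Omega(n)}$.

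If (A) holds, every polynomial-time ML certificate decoder that receives the code as input declares failure, except with negligible probability over the code and the channel. Consequently, the ensemble has no exact ML decoder of expected polynomial complexity.

*Proof:* The first part of a codeword alone gives rate at least $R$. A nonzero codeword has a nonzero first or second part, which gives the distance. Decoding these two parts separately and recomputing the third gives the decoder.

ML decoding with uniform tie-breaking does at least as well as this decoder. It errs with probability at least $1/2$ whenever another codeword is as close to the received word as the transmitted one. Hence the transmitted codeword is the unique nearest one except with probability $2^{-\Omega(n)}$.

Suppose a polynomial-time ML certificate decoder returns a codeword with inverse polynomial probability for infinitely many $n$. We build a test on $Jm$ pairs $(\boldsymbol\theta_{tl},b_{tl})$. Form $\mathbf v_{tl}$ and $y_{tl}$ as in Lemma 5, and construct $C$ from the $\mathbf v_{tl}$. On the first two parts of the codeword, use true BSC noise. At position $t$ of the third part, use the noise bit

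$$z_t=\Big(\prod_{l=1}^Jy_{tl}\Big)\vee z'_t,$$

where the $z'_t$ are independent bits of mean $(p-2^{-J})/(1-2^{-J})$. Add this noise to a uniform codeword, and accept if the decoder returns that codeword.

On uniform samples, the $z_t$ are independent bits of mean $p$, independent of $C$. The decoder sees its usual input distribution, so we accept with inverse polynomial probability.

On sparse sum samples, $C$ still belongs to the ensemble. Consider its codeword $\mathbf c^*=(\mathbf 0,\mathrm{Enc}(\mathbf s),\mathbf{Fs})$ with $\mathbf s=\psi_S^{\otimes J}$. The third part has entries $X_t=\prod_lx_{tl}$, with $x_{tl}$ as in Lemma 5. Adding $\mathbf c^*$ to the transmitted codeword lowers the distance to the received word by at least

$$\sum_{t=1}^mX_t(2z_t-1)-m'. \tag{4}$$

Given $S$, the terms of the sum are independent. The event $X_t=1$, $z_t=0$ requires $x_{tl}\ne y_{tl}$ for some $l$. Each term therefore has mean at least $2^{-J}-2J\eta=2^{-J-1}$. By Hoeffding's inequality, (4) is positive except with probability $2^{-\Omega(n)}$. When it is positive, the transmitted codeword is not a nearest one, and an ML certificate decoder cannot return it. We thus accept with probability $2^{-\Omega(n)}$.

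Lemmas 3 and 2 now give $L(d)\le n^{O(1)}$ for infinitely many $n$. This contradicts (A), since $d^{1/2+\epsilon}=\omega(\log n)$.

Finally, stop an exact ML decoder of expected polynomial complexity at twice its expected running time. By Markov's inequality, this gives a polynomial-time ML certificate decoder that returns a codeword with probability at least $1/2$, which we have just excluded. ∎

**Note**: These codes are not LDPC codes, so Theorem 4 is consistent with the algorithms of [4], [5].

## References

[1] E. R. Berlekamp, R. J. McEliece and H. C. A. van Tilborg, "On the inherent intractability of certain coding problems," *IEEE Trans. Inf. Theory*, 1978.

[2] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, 1990.

[3] V. Guruswami and A. Vardy, "Maximum-likelihood decoding of Reed-Solomon codes is NP-hard," *IEEE Trans. Inf. Theory*, 2005.

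[4] W. Xu and B. Hassibi, "On the complexity of exact maximum-likelihood decoding for asymptotically good low density parity check codes," arXiv:cs/0702147, 2007.

[5] Y. Zhao, Y. Yuan and D. E. Liu, "Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time," arXiv:2612.37329, 2026.

[6] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, 2009.

[7] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan and D. Wichs, "Worst-case hardness for LPN and cryptographic hashing via code smoothing," *EUROCRYPT*, 2019.

[8] Y. Yu and J. Zhang, "Smoothing out binary linear codes and worst-case sub-exponential hardness for LPN," *CRYPTO*, 2021.

[9] M. Pathegama and A. Barg, "Limitations of the decoding-to-LPN reduction via code smoothing," arXiv:2408.03742, 2024.

[10] D. Aggarwal, R. Gupta, H. H. Nguyen, K. Z. Tan and P. N. Vasudevan, "Towards worst-case hardness for low-noise LPN," arXiv:2606.05834, 2026.

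[11] N. Geier and P. N. Vasudevan, "Computational Bernoulli smoothing and worst-case errors in LPN reductions," arXiv:2612.04023, 2026.

[12] V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces," *SIAM J. Comput.*, 2009.

[13] A. Gupte, N. Vafa and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *FOCS*, 2022.

[14] D. Micciancio, "On the hardness of learning with errors with binary secrets," *Theory of Computing*, 2018.

[15] Z. Brakerski, N. Stephens-Davidowitz and V. Vaikuntanathan, "On the hardness of average-case k-SUM," *RANDOM*, 2021.

[16] Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé, "Classical hardness of learning with errors," *STOC*, 2013.

[17] C. Gentry, C. Peikert and V. Vaikuntanathan, "Trapdoors for hard lattices and new cryptographic constructions," *STOC*, 2008.

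[18] G. D. Forney, *Concatenated Codes*, MIT Press, 1966.

[19] V. Guruswami and P. Indyk, "Linear-time encodable/decodable codes with near-optimal rate," *IEEE Trans. Inf. Theory*, 2005.

[20] S. Arora and R. Ge, "New algorithms for learning in presence of errors," *ICALP*, 2011.

[21] A. Daniely, "Complexity theoretic limitations on learning halfspaces," *STOC*, 2016.
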